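\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ce}{C_{\varepsilon,\delta}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Consistency and of the Rosenblatt Limit for
Subsampled Quadratic Variations of Slow/Fast Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a slow variable that integrates a Hermite polynomial of a fast
fractional Ornstein--Uhlenbeck process. Alonso-Martin showed that its
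subsampled quadratic variation is a consistent estimator of the homogenized
diffusivity, and that under strong dependence the rescaled error converges in
$L^2$ to a Rosenblatt variable. We give a short proof of both results, under
the same hypotheses and with the same limiting constants.

One covariance bound between sampling intervals controls every Wiener chaos of
the estimator, for Wiener and Hermite limits alike. The Rosenblatt limit then
reduces to the convergence in law of a pair of random times, and needs no
asymptotics for the Ornstein--Uhlenbeck kernel. The argument also gives the
exact order of the variance for Hurst parameters above $1/2$, which corrects
the earlier rate in part of the parameter range. It extends to consistency in
$L^1$ for square-integrable nonlinearities.
\end{abstract}

\tableofcontents

\section{Introduction}
This article concerns the renormalized quadratic variation
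\begin{equation}\label{eq:estimator}
\Ce=N^{2H'-1}\sum_{k=0}^{N-1}\bigl(X^\eps_{(k+1)\delta}-X^\eps_{k\delta}\bigr)^2,
\qquad \delta=1/N,
\end{equation}
of the slow component of the system
\begin{equation}\label{eq:system}
dX^\eps_t=\eps^{H'-1}G(Y^\eps_t)\,dt,\qquad
dY^\eps_t=-\frac1\eps Y^\eps_t\,dt+\frac{\sigma}{\eps^H}\,dB^H_t .
\end{equation}
The noise $B^H$ is a fractional Brownian motion of index $H\in(0,1)$. The fast
component is stationary, and $\sigma^2=2/\Gamma(2H+1)$ makes its marginal law
the standard Gaussian measure $\gamma$. The function $G\in L^2(\gamma)$ has
Hermite expansion $G=\sum_{q\ge m}c_qH_q$ with $m\geq1$ and $c_m\ne0$. The
exponents are
\[
D=2-2H,\qquad H^*(m)=1-\frac{mD}{2},\qquad H'=H^*(m)\vee\frac12 .
\]
Under suitable assumptions on $G$, the process $X^\eps$ converges as $\eps\to0$
to $\sqrt C$ times a Wiener process if $H^*(m)<1/2$, and to $\sqrt C$ times a
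Hermite process if $H^*(m)>1/2$ \cite{GL}. The purpose of \eqref{eq:estimator}
is to estimate the diffusivity $C$, whose value is recalled in \eqref{eq:C}.

Alonso-Martin \cite[Theorems 4.1, 5.3 and 6.1]{AM} established the following
for $G=c_mH_m$ and $H^*(m)\neq1/2$. First,
\begin{equation}\label{eq:main1}
\Ce\xrightarrow{\;L^2\;}C\qquad\text{whenever $\delta\to0$ and $\eps/\delta\to0$.}
\end{equation}
Second, if $H>3/4$ and $H^*(m)>1/2$, then
\begin{equation}\label{eq:main2}
\delta^{2H-2}(\Ce-C)\xrightarrow{\;L^2\;}c_HZ
\qquad\text{for }\delta=\eps^\alpha,\quad
0<\alpha<\frac{2H^*(m)-1}{2H^*(m-1)-1},
\end{equation}
where $c_H$ is explicit and $Z$ is a Rosenblatt variable built from the Brownian
motion underlying $B^H$. The proof in \cite{AM} rests on five appendices. It
evaluates diagonal and off-diagonal sums for each chaos, with cases determined
by two critical indices. It then identifies the limit by splitting the
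Ornstein--Uhlenbeck kernel and estimating the resulting singular integrals one
at a time.

We replace this analysis by two observations. The first is that a correlation
between two separated sampling intervals is smaller than the natural bound on
any correlation within one interval. Exchanging the former for the latter gives
a single estimate for all chaoses and all parameters
(Proposition~\ref{prop:chaos}). The second is that for $H>1/2$ all the weights in
the second chaos of $\Ce$ are positive. After normalization they are the law of
a pair of random times $(U,V)$, in which the Ornstein--Uhlenbeck dynamics appear
only as exponential delays of mean $\eps$. The Rosenblatt variable corresponds
to the case where $U=V$ is uniform on $[0,1]$, and convergence in law of the
times gives convergence in $L^2$ of the kernels (Lemma~\ref{lem:continuity}).

We obtain slightly more than \eqref{eq:main1} and \eqref{eq:main2}. Centred at
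its mean, the estimator has the Rosenblatt limit whenever $\eps\ll\delta\ll1$.
For $H>1/2$ our variance estimate is two-sided. It shows that the rate displayed
in \cite[Theorem 5.3]{AM} needs a correction for some parameters, although
\eqref{eq:main1} is unaffected (Remark~\ref{rem:rates}). Consistency also
extends to general $G$ (Theorem~\ref{thm:application}).

Expanding a quadratic variation in Wiener chaos and isolating the second chaos
is the method of Tudor and Viens \cite{TV} and of Chronopoulou, Tudor and Viens
\cite{CTV} for Hermite processes. Like \cite{AM}, we keep this outline. In
discrete time, Clausel, Roueff, Taqqu and Tudor \cite{CRTT} proved a Rosenblatt
limit in law for wavelet scalograms by spectral methods, and Zhang, Lahiri and
Nordman \cite{ZLN} derived variance expansions for block variance estimators.
Controlling the dependence of two blocks by comparing their length with their
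distance is familiar from the subsampling literature \cite{BT,BW}. Behind our
second observation is the description of the Rosenblatt process as the Wick
square of fractional noise \cite{Do,BGT}. Proving convergence of kernels through
their norms and inner products is also standard; it is done in \cite{AM} and,
for generalized Hermite processes, in \cite{As}. What we add at that step is a
way to obtain these limits without computing them.

\subsection{Organization and notation}
Section~\ref{sec:prelim} lists the classical facts we use.
Sections~\ref{sec:bias} and~\ref{sec:consistency} treat the bias and the
variance, which proves \eqref{eq:main1}. Section~\ref{sec:distribution} proves
\eqref{eq:main2}. Section~\ref{sec:application} allows for a drift and a general
$G$. No result of \cite{AM} is used.

Throughout, $H^*(m)\ne1/2$, that is, $mD\neq1$. We set
\[
L=\delta/\eps
\]
and assume $N,L\ge2$, so the regime of \eqref{eq:main1} is $N,L\to\infty$. We
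write $a\lesssim b$ if $a\le Kb$ for a constant $K$ that does not depend on
$\eps$, $\delta$ or any time variable or summation index, and $a\asymp b$ if
$a\lesssim b\lesssim a$. The symbol $\bE$ denotes expectation over auxiliary
random times, which are unrelated to the noise.

\section{Preliminaries}\label{sec:prelim}
\subsection{Wiener chaos}
Let $W$ be the two-sided Brownian motion in the Mandelbrot--Van Ness
representation of $B^H$, and let $W(f)=\int f\,dW$. Denote by
$I_n:L^2(\R^n)\to L^2(\Omega)$ the multiple Wiener--It\^o integral and by $J_n$
the orthogonal projection onto the $n$th chaos. Both are bounded linear maps, so
they commute with the time integrals below. We need three facts
\cite[Section 2.7]{NP}. The isometry reads
\begin{equation}\label{eq:isometry}
\E\bigl[I_n(f_1\otimes\dots\otimes f_n)\,I_n(g_1\otimes\dots\otimes g_n)\bigr]
=\sum_{\pi\in\mathfrak S_n}\prod_{i=1}^n\langle f_i,g_{\pi(i)}\rangle .
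\end{equation}
For unit vectors $e,f$ one has $H_p(W(e))=I_p(e^{\otimes p})$ and the product
formula
\begin{equation}\label{eq:product}
H_p(W(e))H_q(W(f))=\sum_{r=0}^{p\wedge q}r!\binom pr\binom qr\langle e,f\rangle^r\,
I_{p+q-2r}\bigl(e^{\otimes(p-r)}\otimes f^{\otimes(q-r)}\bigr).
\end{equation}
Finally, hypercontractivity gives $\E[F^4]\le K_n\E[F^2]^2$ for every $F$ in the
sum of the chaoses of order at most $n$.

\subsection{The fast component}
The stationary solution in \eqref{eq:system} is
$Y^\eps_t=\sigma\eps^{-H}\int_{-\infty}^te^{-(t-u)/\eps}\,dB^H_u$. Its covariance
is $\rho((t-s)/\eps)$, where $\rho$ is even and continuous and $|\rho|\le1$. By
\cite[Theorem 2.3]{CKM},
\begin{equation}\label{eq:rho}
\rho(s)=\kappa s^{-D}+O(s^{-D-2})\quad(s\to\infty),\qquad
\kappa=\sigma^2H(2H-1).
\end{equation}
For $H=1/2$ this holds because $\rho(s)=e^{-|s|}$.

Suppose now that $H>1/2$, so that $\kappa=1/\Gamma(2H-1)$. Put
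\[
h_u(x)=\beta(H-\tfrac12,2-2H)^{-1/2}\,(u-x)_+^{H-3/2}.
\]
Euler's beta integral gives
\begin{equation}\label{eq:beta}
\int_\R h_u(x)h_v(x)\,dx=|u-v|^{-D}.
\end{equation}
The function $h_u$ is not in $L^2(\R)$. It is nonnegative, however, so we may
average it pointwise in $x$ and use Tonelli's theorem. The Mandelbrot--Van Ness
representation takes the form \cite{PT}
\[
\int f\,dB^H=\sqrt{H(2H-1)}\;W\Bigl(\int f(u)h_u\,du\Bigr),
\qquad f\in L^1(\R)\cap L^2(\R).
\]
Substituting $u=t-\eps\theta$ in the formula for $Y^\eps_t$, we get
\begin{equation}\label{eq:delay}
Y^\eps_t=\sqrt{\kappa\eps^D}\;W\bigl(\bE[h_{t-\eps\theta}]\bigr),
\qquad\theta\text{ exponential with mean }1 .
\end{equation}
In particular $\rho>0$, by \eqref{eq:beta}.

\subsection{The Rosenblatt variable}
Let $H>3/4$, that is, $2D<1$. To a pair of real random variables $(U,V)$ we
attach the deterministic kernel
\[
f_{U,V}(x,y)=\bE[h_U(x)h_V(y)],
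\]
which depends only on the law of the pair. If $(U',V')$ is a second pair, taken
independent of the first, then \eqref{eq:beta} gives
\begin{equation}\label{eq:energy}
\langle f_{U,V},f_{U',V'}\rangle_{L^2(\R^2)}
=\bE\bigl[|U-U'|^{-D}|V-V'|^{-D}\bigr].
\end{equation}
Let $U_0$ be uniform on $[0,1]$. The standard Rosenblatt process of index $2H-1$
driven by $W$ has, by definition, the value
\begin{equation}\label{eq:Z}
Z=\frac{I_2(f_{U_0,U_0})}{\sqrt{2b_2}}
\end{equation}
at time $1$. Here $b_2=\|f_{U_0,U_0}\|^2$ is the case $q=2$ of the notation
\[
b_q=\int_{[0,1]^2}|s-t|^{-qD}\,ds\,dt=\frac{2}{(1-qD)(2-qD)},
\]
which we use whenever $qD<1$.

\subsection{Rescaled increments}
Let $H\in(0,1)$ again be arbitrary, and measure time in units of $\delta$. Write
$Y^\eps_{\delta s}=W(e_s)$, so that
$\langle e_s,e_t\rangle=\rho_L(s-t)$ with $\rho_L(s)=\rho(Ls)$. Then
\begin{equation}\label{eq:blocks}
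\Ce=\frac1N\sum_{k=0}^{N-1}\xi_k^2,\qquad
\xi_k=\sqrt\lambda\int_k^{k+1}G(W(e_s))\,ds,\qquad
\lambda=L^{2-2H'}=L^{mD\wedge1}.
\end{equation}
We write $Q_k=[k,k+1]^2$. By \eqref{eq:rho}, and by positivity of $\rho$ for the
second claim,
\begin{equation}\label{eq:envelope}
|\rho_L(s)|\lesssim\varphi(s):=(1+L|s|)^{-D},\qquad\text{and}\quad
\rho_L\asymp\varphi\ \text{ if }H>1/2 .
\end{equation}
For real $q\ge0$ let
\begin{equation}\label{eq:A}
A_q=\int_0^1\varphi(s)^q\,ds\asymp
\begin{cases}L^{-(qD\wedge1)},&qD\ne1,\\ L^{-1}\log L,&qD=1.\end{cases}
\end{equation}
In particular $\lambda A_m\asymp1$. Since $\varphi$ decreases in $|s|$,
\begin{equation}\label{eq:rows}
A_q\le\int_0^1\varphi(s-t)^q\,dt\le2A_q\qquad\text{for all }s\in[0,1].
\end{equation}
Since $\varphi\ge(2L)^{-D}$ on $[0,1]$,
\begin{equation}\label{eq:exchange}
L^{-jD}A_q\lesssim A_{q+j}\qquad\text{for fixed real }q,j\ge0 .
\end{equation}
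This is the exchange of correlations described in the introduction.

\section{Asymptotic unbiasedness}\label{sec:bias}
By \eqref{eq:product}, the covariance function of $G(Y^1)$ is
$R=\sum_{q\ge m}c_q^2q!\,\rho^q$. It satisfies
$|R|\le\|G\|_{L^2(\gamma)}^2|\rho|^m$, and hence
\begin{equation}\label{eq:second}
\E[\Ce]=\E[\xi_0^2]\lesssim\|G\|^2_{L^2(\gamma)}\,\lambda A_m
\lesssim\|G\|^2_{L^2(\gamma)},
\end{equation}
with constants depending only on $H$ and $m$. The diffusivity is
\begin{equation}\label{eq:C}
C=\int_\R R(s)\,ds\quad\text{if }mD>1,\qquad
C=c_m^2m!\,\kappa^mb_m\quad\text{if }mD<1 .
\end{equation}
The bias comes from the usual second moment calculation, as in
\cite[Section 4]{AM}.

\begin{theorem}\label{thm:bias}
For every $G\in L^2(\gamma)$ of Hermite rank $m$, $\E[\Ce]\to C$ as $L\to\infty$.
More precisely:
\begin{enumerate}
\item If $mD>1$, then $|\E[\Ce]-C|\lesssim L^{-((mD-1)\wedge1)}$, with an
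additional factor $\log L$ when $mD=2$ and $H\ne1/2$.
\item If $mD<1$, there are constants $K_1,K_2$ such that
\[
\E[\Ce]=C+K_1L^{mD-1}+K_2L^{mD-2}+O(L^{-2})+\Delta .
\]
Here $\Delta=0$ if $G=c_mH_m$. Otherwise $\Delta\asymp L^{mD}A_{m'}\to0$, where
$m'>m$ is the Hermite rank of $G-c_mH_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{eq:mean}
\E[\Ce]=\lambda\int_{Q_0}R(L(s-t))\,ds\,dt
=\frac{2\lambda}{L}\int_0^L\Bigl(1-\frac sL\Bigr)R(s)\,ds .
\end{equation}
If $mD>1$, then $\lambda=L$ and the bias is at most
$2\int_0^\infty(1\wedge\frac sL)|R(s)|\,ds$ in absolute value. The first claim
follows because $|R(s)|\lesssim(1+s)^{-mD}$, with exponential decay when $H=1/2$.

Let $mD<1$ and write $c_m^2m!\,\rho(s)^m=c_m^2m!\,\kappa^ms^{-mD}+r(s)$. The pure
power contributes exactly $C$ to \eqref{eq:mean}. The remainder $r$ is
integrable near $0$ and is $O(s^{-mD-2})$ at infinity by \eqref{eq:rho}. It
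therefore contributes the next three terms, with $K_1=2\int_0^\infty r(s)\,ds$
and $K_2=-2\int_0^\infty s\,r(s)\,ds$. If $G\neq c_mH_m$, the rest of $R$ is
$\asymp\rho^{m'}$ because $0<\rho\le1$. It contributes
$\Delta\asymp\lambda A_{m'}$ by \eqref{eq:envelope} and \eqref{eq:rows}.
\end{proof}

Taking $G=H_q$ gives the following limit, which is trivial for $q=0$:
\begin{equation}\label{eq:mass}
L^{qD}\int_{Q_0}\rho_L(s-t)^q\,ds\,dt\xrightarrow[L\to\infty]{}\kappa^qb_q
\qquad\text{for integers }0\le q<1/D .
\end{equation}

\section{Consistency on a finite Wiener chaos}\label{sec:consistency}
In this section and the next, $G=c_mH_m$.

\subsection*{Chaos decomposition}
By \eqref{eq:product}, $\xi_k^2-\E[\xi_k^2]=\sum_{j=1}^mJ_{2j}(\xi_k^2)$, where
\begin{equation}\label{eq:chaos}
J_{2j}(\xi_k^2)=c_m^2(m-j)!\binom mj^2\lambda\int_{Q_k}\rho_L(s-t)^{m-j}\,
I_{2j}\bigl(e_s^{\otimes j}\otimes e_t^{\otimes j}\bigr)\,ds\,dt .
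\end{equation}
The scale separation will enter the variance only through the number
\[
w=\lambda L^{-D}A_{m-1}.
\]
By \eqref{eq:exchange}, $w\lesssim\lambda A_m\lesssim1$.

\begin{proposition}\label{prop:chaos}
For $1\le j\le m$,
\[
\E\bigl[(J_{2j}\Ce)^2\bigr]\lesssim\delta\Bigl(1+w^2\sum_{k=1}^Nk^{-2jD}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\Gamma_j(k)=\E[J_{2j}(\xi_0^2)J_{2j}(\xi_k^2)]$. By stationarity,
\begin{equation}\label{eq:sum}
\E\bigl[(J_{2j}\Ce)^2\bigr]=\frac1{N^2}\sum_{k,l=0}^{N-1}\Gamma_j(|k-l|)
\le2\delta\sum_{k=0}^{N-1}|\Gamma_j(k)| .
\end{equation}
For $k=0,1$, Cauchy--Schwarz, hypercontractivity and \eqref{eq:second} give
$|\Gamma_j(k)|\le\E[\xi_0^4]\lesssim1$.

For $k\ge2$, insert \eqref{eq:chaos} in the definition of $\Gamma_j(k)$. By
\eqref{eq:isometry}, the covariance of the two multiple integrals is a sum of
$(2j)!$ products of $2j$ correlations. Each correlation links a time in $[0,1]$
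to a time in $[k,k+1]$. These times are at least $k/2$ apart, so the correlation
is $O((kL)^{-D})$. The remaining integrals over $Q_0$ and $Q_k$ factorize, and
\eqref{eq:rows} and \eqref{eq:exchange} yield
\[
|\Gamma_j(k)|\lesssim\bigl(\lambda L^{-jD}A_{m-j}\bigr)^2k^{-2jD}
\lesssim\bigl(\lambda L^{-D}A_{m-1}\bigr)^2k^{-2jD}=w^2k^{-2jD}.\qedhere
\]
\end{proof}

\subsection*{The order of the variance}
\begin{theorem}\label{thm:variance}
Let $G=c_mH_m$. For every $H\in(0,1)$ with $H^*(m)\ne1/2$,
\begin{equation}\label{eq:variance}
\Var(\Ce)\lesssim\delta\Bigl(1+w^2\sum_{k=1}^Nk^{-2D}\Bigr),
\end{equation}
and $\Ce\to C$ in $L^2$ whenever $\delta\to0$ and $\eps/\delta\to0$. If $H>1/2$,
the two sides of \eqref{eq:variance} have the same order.
\end{theorem}

\begin{proof}
Summing Proposition~\ref{prop:chaos} over $j$ gives \eqref{eq:variance}. The
right-hand side tends to $0$ because $w\lesssim1$ and $D>0$. Together with
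Theorem~\ref{thm:bias}, this proves consistency.

If $H>1/2$, then $\rho_L\asymp\varphi$ and all terms in the expansion of
$\Gamma_j(k)$ are positive. A correlation between $[0,1]$ and $[k,k+1]$ is
$\gtrsim((k+1)L)^{-D}$, so $\Gamma_1(k)\gtrsim w^2(k+1)^{-2D}$ for all $k\ge0$.
Keeping only the identity permutation in \eqref{eq:isometry} gives
$\Gamma_m(0)\gtrsim(\lambda A_m)^2\asymp1$. The lower bound follows from the
equality in \eqref{eq:sum}.
\end{proof}

\begin{remark}\label{rem:rates}
By \eqref{eq:A}, the right-hand side of \eqref{eq:variance} has the following
order.
\begin{center}
\begin{tabular}{lll}
\toprule
Hurst parameter & Hermite rank & Order\\
\midrule
$H<3/4$ & $mD\neq1$ & $\delta$\\
$H>3/4$ & $mD<1$ & $\delta^{2D}$\\
$H>3/4$ & $(m-1)D>1$ & $\delta+\eps^{2D}$\\
\midrule
$H>3/4$ & $(m-1)D=1$ & $\delta+\eps^{2D}\log^2L$\\
$H>3/4$ & $(m-1)D<1<mD$ & $\delta+\eps^{2D}L^{2-2(m-1)D}$\\
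$H=3/4$ & $mD\neq1$ & $\delta(1+w^2\log N)$\\
\bottomrule
\end{tabular}
\end{center}
The bounds displayed in \cite[Theorem 5.3]{AM} are $\delta^{2D\wedge1}$ for
$mD<1$ and $\delta+\eps^{2D}$ for $mD>1$. The first three rows recover them. In
the last three rows, our lower bound shows that they fail for some admissible
choices of $\delta$. Logarithmic corrections at borderline parameters are
mentioned in the propositions that follow that theorem, but in the fifth row the
difference is a power. For example, $m=3$, $H=4/5$ and $\delta=\eps^{4/5}$ give
$\Var(\Ce)\asymp\eps^{18/25}$, whereas $\delta+\eps^{2D}=2\eps^{20/25}$.
\end{remark}

\section{Asymptotic distribution}\label{sec:distribution}
\begin{theorem}\label{thm:rosenblatt}
Let $G=c_mH_m$, $H>3/4$ and $H^*(m)>1/2$. If $\delta\to0$ and $\eps/\delta\to0$,
then
\begin{equation}\label{eq:centred}
\delta^{2H-2}\bigl(\Ce-\E[\Ce]\bigr)\xrightarrow{\;L^2\;}c_HZ,
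\end{equation}
where $Z$ is the Rosenblatt variable \eqref{eq:Z} and
\begin{align*}
c_H&=c_m^2\,m\,m!\,\kappa^m\,b_{m-1}\sqrt{2b_2}\\
&=\frac{c_m^2\,m\,m!\;\Gamma(2H-1)^{-m}}{(1-(m-1)D)(2-(m-1)D)}
\left(\frac{8}{(4H-3)(2H-1)}\right)^{1/2}.
\end{align*}
If $\delta=\eps^\alpha$ with $0<\alpha<\frac{2H^*(m)-1}{2H^*(m-1)-1}$, then
\eqref{eq:centred} also holds with $C$ in place of $\E[\Ce]$.
\end{theorem}

The limit will be identified by the following lemma.

\begin{lemma}\label{lem:continuity}
Let $2D<1$. Suppose that $(U_n,V_n)\to(U,V)$ in law, and that each of
$U_n,V_n,U,V$ has a density bounded by a common constant $K$. Then
$f_{U_n,V_n}\to f_{U,V}$ in $L^2(\R^2)$.
\end{lemma}

The pairs need not have joint densities, so the limit may lie on the diagonal.

\begin{proof}
Choose $p>1$ with $a=2pD<1$. Let $(S,T)$ and $(S',T')$ be independent pairs, each
having one of the laws in the statement, and put
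$\Phi=|S-S'|^{-D}|T-T'|^{-D}$. Then
\[
\bE[\Phi^p]\le\tfrac12\bE|S-S'|^{-a}+\tfrac12\bE|T-T'|^{-a}
\le1+K\int_{-1}^1|x|^{-a}\,dx .
\]
So the variables $\Phi$ obtained in this way are uniformly integrable, and by
\eqref{eq:energy} all the kernels lie in $L^2(\R^2)$. Moreover, $\Phi$ is a
continuous function of the four times outside $\{S=S'\}\cup\{T=T'\}$, which is a
null set for the limiting law. By the continuous mapping theorem and
\eqref{eq:energy}, both $\|f_{U_n,V_n}\|^2$ and
$\langle f_{U_n,V_n},f_{U,V}\rangle$ converge to $\|f_{U,V}\|^2$. Hence
$\|f_{U_n,V_n}-f_{U,V}\|^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rosenblatt}]
The hypotheses say that $2D<1$ and $mD<1$. Thus $\lambda=L^{mD}$, and the
normalization is $\delta^{-D}=N^D$.

\medskip\noindent\textbf{Step 1: the higher chaoses.}
For $j\ge2$, Proposition~\ref{prop:chaos} gives
\[
N^{2D}\,\E\bigl[(J_{2j}\Ce)^2\bigr]\lesssim N^{2D-1}\sum_{k=1}^Nk^{-4D}\longrightarrow0,
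\]
since $\sum_{k\le N}k^{-4D}=o(N^{1-2D})$ for $0<2D<1$.

\medskip\noindent\textbf{Step 2: the second chaos.}
Put $M=\int_{Q_0}\rho_L(s-t)^{m-1}\,ds\,dt$. Since $\rho>0$, the function
$\rho_L(s-t)^{m-1}/(NM)$ is a probability density on
$Q_0\cup\dots\cup Q_{N-1}$. Let $(S,T)$ have this density. Averaging
\eqref{eq:chaos} over $k$, with $j=1$, gives
\[
J_2\Ce=c_m^2\,m\,m!\;\lambda M\;I_2\bigl(\bE[e_S\otimes e_T]\bigr).
\]
Let $\theta,\theta'$ be exponential with mean $1$, independent of each other and
of $(S,T)$, and set
\[
U=\delta S-\eps\theta,\qquad V=\delta T-\eps\theta' .
\]
By \eqref{eq:delay}, $\bE[e_S\otimes e_T]=\kappa\eps^Df_{U,V}$. We arrive at the
exact identity
\begin{equation}\label{eq:identity}
\delta^{-D}J_2\Ce=c_m^2\,m\,m!\,\kappa\cdot L^{(m-1)D}M\cdot I_2(f_{U,V}).
\end{equation}
By \eqref{eq:mass}, $L^{(m-1)D}M\to\kappa^{m-1}b_{m-1}$.

We now check the two hypotheses of Lemma~\ref{lem:continuity}. The index
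$\lfloor S\rfloor=\lfloor T\rfloor$ is uniform on $\{0,\dots,N-1\}$, and both $U$
and $V$ lie within $\delta+\eps(\theta+\theta')$ of $\delta\lfloor S\rfloor$.
Hence $(U,V)\to(U_0,U_0)$ in law. Next, for $0\le k<N$ and $s\in[0,1)$, the
density of $\delta S$ at $\delta(k+s)$ is
\[
\frac1M\int_0^1\rho_L(s-t)^{m-1}\,dt\lesssim1,
\]
because the integral and $M$ are both $\asymp A_{m-1}$ by \eqref{eq:envelope} and
\eqref{eq:rows}. The same holds for $\delta T$. Subtracting an independent
variable does not increase the supremum of a density, so $U$ and $V$ have
uniformly bounded densities.

The lemma gives $I_2(f_{U,V})\to I_2(f_{U_0,U_0})=\sqrt{2b_2}\,Z$ in $L^2$. Thus
\eqref{eq:identity} converges to $c_HZ$, and with Step 1 this proves
\eqref{eq:centred}.

\medskip\noindent\textbf{Step 3: the bias.}
The condition on $\alpha$ reads $0<\alpha<(1-mD)/(1-(m-1)D)$. It implies
$\alpha<1$, so $N,L\to\infty$. By Theorem~\ref{thm:bias},
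\[
\delta^{-D}\,\bigl|\E[\Ce]-C\bigr|\lesssim\delta^{-D}L^{mD-1}
=\eps^{\,1-mD-\alpha(1-(m-1)D)}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{remark}
The assumption $G=c_mH_m$ is introduced in \cite[Section 5]{AM} and is used in
the proof of Theorem 6.1 there. It cannot simply be dropped from
\eqref{eq:main2}. Take $G=H_m+H_{m+1}$ with $(m+1)D<1$. Theorem~\ref{thm:bias}
gives $\E[\Ce]-C\asymp L^{-D}$ for large $L$, so
$\delta^{-D}(\E[\Ce]-C)\asymp\eps^{D(1-2\alpha)}$. This diverges for
$\alpha>1/2$, and the range in \eqref{eq:main2} contains such $\alpha$ when
$(m+1)D<1$.
\end{remark}

\section{Application to fluctuation models}\label{sec:application}
As in \cite[Section 7]{AM}, let $x^\eps$ solve
\[
\dot x^\eps_t=a(x^\eps_t)\,g(Y^\eps_t)+\eps^{H'-1}G(Y^\eps_t)
\]
with $a$ and $g$ bounded. Write $\Ce(x)$ for the statistic \eqref{eq:estimator}
computed from a path $x$. The estimator of $H'$ considered in \cite{AM} is
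\[
\hat H_{\eps,\delta}=\frac12-\frac12\log_2
\frac{\sum_{k<2N}(x^\eps_{(k+1)\delta/2}-x^\eps_{k\delta/2})^2}
{\sum_{k<N}(x^\eps_{(k+1)\delta}-x^\eps_{k\delta})^2}.
\]

\begin{theorem}\label{thm:application}
Let $G\in L^2(\gamma)$ have Hermite rank $m$, and let $\delta\to0$ and
$\eps/\delta\to0$. Then $\Ce(x^\eps)\to C$ in $L^1$, and in $L^2$ if $G$ is a
polynomial. If $C>0$, then $\hat H_{\eps,\delta}\to H'$ in probability.
\end{theorem}

\begin{proof}
Let $G$ first be a polynomial. By \eqref{eq:product}, $J_n(\xi_k^2)$ is a fixed
finite linear combination of terms
\[
\lambda\int_{Q_k}\rho_L(s-t)^r\,
I_n\bigl(e_s^{\otimes(p-r)}\otimes e_t^{\otimes(q-r)}\bigr)\,ds\,dt,
\qquad r+\frac n2=\frac{p+q}2\ge m .
\]
For each of them $\lambda L^{-nD/2}A_r\lesssim\lambda A_m\lesssim1$ by
\eqref{eq:exchange}. The proof of Proposition~\ref{prop:chaos} therefore gives
$\E[(J_n\Ce(X^\eps))^2]\lesssim\delta\sum_{k=1}^Nk^{-nD}\to0$ for each of the
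finitely many $n\ge1$ that occur. By Theorem~\ref{thm:bias}, $\Ce(X^\eps)\to C$
in $L^2$.

The map $x\mapsto[x]:=\Ce(x)^{1/2}$ is a seminorm on paths, and the bounded drift
gives $[x^\eps-X^\eps]\lesssim\delta^{1-H'}\to0$. Since
$|\sqrt u-\sqrt v|^2\le|u-v|$, we have $[X^\eps]\to\sqrt C$ in $L^4$. The same
then holds for $[x^\eps]$, so $\Ce(x^\eps)\to C$ in $L^2$.

For general $G$ we use the standard truncation of the Hermite expansion
\cite{BM}. Let $G_n=\sum_{q=m}^nc_qH_q$, with slow process $X^{\eps,n}$ and
diffusivity $C_n$. Then $C_n\to C$ by \eqref{eq:C} and dominated convergence. The
bound \eqref{eq:second} only requires Hermite rank at least $m$, so
$\E\bigl([X^\eps-X^{\eps,n}]^2\bigr)\lesssim\|G-G_n\|^2_{L^2(\gamma)}$ uniformly
in $\eps$, $\delta$ and $n$. Letting $N,L\to\infty$ and then $n\to\infty$ gives
$[x^\eps]\to\sqrt C$ in $L^2$, and hence $\Ce(x^\eps)\to C$ in $L^1$.

The last claim follows from
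$\hat H_{\eps,\delta}=H'-\frac12\log_2\bigl(C_{\eps,\delta/2}(x^\eps)/\Ce(x^\eps)\bigr)$.
\end{proof}

\begin{remark}
Convergence in $L^2$ cannot hold for every $G\in L^2(\gamma)$. Let $G$ be
$e^{x^2/5}$ minus its mean. When four times $t_i$ are close together, the
covariance matrix of $(Y^\eps_{t_i})_{i\le4}$ has an eigenvalue larger than
$5/2$, so $\E\exp\bigl(\frac15\sum_i(Y^\eps_{t_i})^2\bigr)=\infty$. Thus
$\E[\xi_0^4]=\infty$ and $\Ce\notin L^2$.
\end{remark}

\end{document}
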